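# False discovery rate control of the Benjamini–Hochberg procedure with conditional randomization tests in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection with the conditional randomization test (CRT), which turns any learning algorithm into one valid p-value per feature. These p-values are routinely passed to the Benjamini–Hochberg procedure (BH), and simulations suggest that the false discovery rate is then controlled. The p-values are dependent, however, and to our knowledge control has been proved only for independent Gaussian features in a linear model. We obtain finite sample bounds from the stability of the learner. For correlated Gaussian features and an arbitrary response, BH attains its nominal level up to a vanishing error once it makes polylogarithmically many discoveries. This covers elastic-net generalized linear models, and any classifier averaged over random subsets of features. A second bound needs no condition on the number of discoveries and holds at all levels outside a set of vanishing measure. Counterexamples show that stability cannot be dropped and that exceptional levels do occur.

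## 1 Introduction

Fitting a predictive model is often only the first step of an analysis. The next is to decide which features the response depends on. When thousands of features are examined, this decision needs a guarantee on the share of false findings, preferably one that does not require the model to be correct.

Formally, let $D=(X,y)$, where $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$ and a known distribution. The law of $y$ given $X$ is unknown. Feature $j$ is *null* if $x_j$ is independent of $y$ given the other columns $X_{/j}$. Let $D^j$ be the dataset in which $x_j$ is redrawn from its conditional law given $X_{/j}$. For any statistic $T_j$, the CRT of Candès et al. (2018) reports
$$P_j=\mathbb P\big(T_j(D^j)\ge T_j(D)\mid D\big).$$
We assume that there are no ties, so a null $P_j$ is uniform given $(X_{/j},y)$.

At level $\alpha$, BH (Benjamini and Hochberg, 1995) selects the features with $P_j\le\alpha R/p$, where
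$$R=\max\big\{m\ge0:\ \#\{j:P_j\le \alpha m/p\}\ge m\big\}.$$
The false discovery proportion (FDP) is the number of selected nulls divided by $\max(R,1)$. Its expectation is the false discovery rate $\mathrm{FDR}(\alpha)$. For independent p-values, $\mathrm{FDR}(\alpha)=\pi_0\alpha$, where $\pi_0$ is the fraction of nulls.

CRT p-values all come from the same data, and they need not be independent or positively dependent. BH is nevertheless used with them and performs well in simulations (Candès et al., 2018; Liu et al., 2022; Tansey et al., 2022). The lack of a guarantee is noted by Liu et al. (2022), and it motivates the alternative procedure of Li and Candès (2021).

In this paper we give such a guarantee. Theorem 1 bounds the FDP for any feature distribution and any stable statistic, provided that there are enough discoveries. Theorem 2 verifies stability for Gaussian features whenever the learner's residuals change little as a second feature is left out. Neither theorem assumes anything about the response. Theorem 3 removes the condition on the number of discoveries.

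### 1.1 Notation

The set of nulls is $\mathcal H_0$, and $\mathcal F_j=\sigma(X_{/j},y)$. We write $X_{/jk}$ for $X$ without columns $j$ and $k$. Norms are Euclidean or spectral. Throughout, $p\ge3$,
$$\tau=2\sqrt{\log p},\qquad \psi(c)=\mathbb P(|N(0,1)|\ge c).$$
The constant $C$ is absolute in the theorems. In the corollaries, $C$ and the constants hidden by $\lesssim$ and $\asymp$ depend only on a bound $B$ introduced below.

### 1.2 The distilled test and earlier guarantees

Suppose that the rows of $X$ are independent $N(0,\Omega^{-1})$ vectors. Put $\sigma_k=\Omega_{kk}^{-1/2}$ and $\rho_{jk}=\sigma_j\sigma_k\Omega_{jk}$. Then
$$x_k=\mathbb E[x_k\mid X_{/k}]+\sigma_ke_k,\qquad e_k=\sigma_kX\Omega_{\cdot k}\sim N(0,I_n),$$
and $e_k$ is independent of $X_{/k}$. Moving $e_j$ by a vector $v$, with $X_{/j}$ fixed, moves $e_k$ by $\rho_{jk}v$.

The *distilled* CRT (Liu et al., 2022) fits any learner to $(X_{/k},y)$ and obtains a residual vector $r_k$. It then sets
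$$u_k=r_k/\|r_k\|,\qquad Z_k=e_k^\top u_k,\qquad P_k=\psi(|Z_k|).\tag{1}$$
If $r_k=0$, we let $u_k$ be a fixed unit vector.

The closest earlier result is that of Wang and Janson (2022). They analyze BH with CRT p-values asymptotically, for independent Gaussian features, a linear model, $p$ proportional to $n$, and three specific statistics. Related guarantees for the debiased Lasso require a sparse linear model (Javanmard and Javadi, 2019).

Other guarantees change the procedure. One can divide $\alpha$ by about $\log p$ (Benjamini and Yekutieli, 2001), calibrate each threshold separately (Fithian and Lei, 2022), or replace BH by a sequential filter (Li and Candès, 2021). Joint normality of the scores would not settle the question, since BH can fail for correlated two-sided Gaussian tests (Dobriban, 2026).

Our proofs use three known techniques.

- Bounding the FDP by concentration of the null counts is standard (Storey et al., 2004; Liu, 2013).
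- Rahnama Rad et al. (2020) bound the error of cross validation by comparing leave-one-out fits with a common leave-two-out fit, and testing the difference against an independent vector. We apply this technique to columns instead of rows. See also Rogers and Wagner (1978) and El Karoui et al. (2013).
- Theorem 3 uses the leave-one-out form of BH (Ferreira and Zwinderman, 2006), with an approximate version of the monotonicity argument for positive dependence (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008).

## 2 Main results

### 2.1 Assumptions

The first assumption applies to any feature distribution and any statistic.

**Assumption 1.** There are $\theta\in(0,1]$ and $d\ge1$ such that, for every null $k$ and every $t\in[1/p,1]$,
$$\sum_{j\in\mathcal H_0}\mathbb P\big(P_k(D^j)>e^\theta t\ \big|\ P_k(D)\le t\big)\le d .$$

In words, when a null feature looks significant, on average at most $d$ null columns noticeably weaken that finding by being redrawn. The non-null p-values are unrestricted.

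The second assumption concerns the distilled test and involves only the learner's residuals.

**Assumption 2.** The features are Gaussian, the p-values are given by (1), and $\max_k\sum_j\rho_{jk}^2\le\kappa$. There are unit vectors $u_{jk}$, computed from $(X_{/jk},y)$, such that for every null $k$,
$$\sum_{j\in\mathcal H_0\setminus\{k\}}\mathbb E\|u_k-u_{jk}\|^2\le s .$$

We call a Gaussian design *$B$-regular* if the eigenvalues of $\Omega$ lie in $[1/B,B]$. In that case one may take $\kappa=B^2$. No sparsity of $\Omega$ is needed.

### 2.2 Main theorems

**Theorem 1.** *Under Assumption 1, for all $\alpha\in(0,1)$ and $R_0>0$,*
$$\mathbb E\big[(\mathrm{FDP}-\pi_0\alpha)_+\,\mathbf 1\{R\ge R_0\}\big]\le C\Big(\theta\log p+\frac d{\alpha R_0}\Big)^{1/3}.$$

**Theorem 2.** *Assumption 2 implies Assumption 1 for every $\theta\in(0,1]$, with $d=C(s+\kappa)\theta^{-2}\log^2p$. Consequently,*
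$$\mathbb E\big[(\mathrm{FDP}-\pi_0\alpha)_+\,\mathbf 1\{R\ge R_0\}\big]\le C\Big(\frac{(s+\kappa)\log^4p}{\alpha R_0}\Big)^{1/9}.$$

Appendices B and C contain the proofs. Suppose that $s$ and $\kappa$ are bounded and $\alpha$ is fixed. Then
$$\mathrm{FDR}(\alpha)\le\pi_0\alpha+o(1)+\mathbb P(0<R<\log^5p).$$
The last term disappears if the analyst reports nothing when $R<\log^5p$.

It remains to bound $s$. Let $\ell(y,t)$ be convex in $t$ with a 1-Lipschitz derivative $\dot\ell$, as the square and logistic losses are. Define
$$\hat\beta^k\in\arg\min_\beta\ \sum_{i=1}^n\ell\big(y_i,(X_{/k}\beta)_i\big)+\lambda\|\beta\|_1+\frac{\mu n}2\|\beta\|^2,\qquad r_k=-\dot\ell(y,X_{/k}\hat\beta^k).\tag{2}$$

**Corollary 1 (Penalized regression).** *For a $B$-regular design and an arbitrary response, Assumption 2 holds in the following cases.*

*(a) For the elastic net with $\mu\ge1/B$, any $\lambda\ge0$, and $p\le Bn$, it holds with $s\le C$.*

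*(b) For the Lasso with square loss, $\mu=0$ and $\lambda=\lambda_0\|y\|$, it holds with $s\le C\sqrt{n+\log p}/\lambda_0$.*

When $p\asymp n$ and $\lambda_0$ is fixed, part (b) asks for about $\sqrt p$ discoveries, up to logarithmic factors.

**Corollary 2 (Any classifier, averaged over feature subsets).** *Let the features be Gaussian and $y\in\{0,1\}^n$. Take any algorithm whose predicted probabilities lie in $[1/B,1-1/B]$. Train it on a random set $S$ that contains each feature independently with probability $q<1$, and let $r_S$ be $y$ minus its fitted probabilities. With $r_k=\mathbb E_S[r_S\mid k\notin S]$, Assumption 2 holds with $s\le4B^2q/(1-q)$.*

Both corollaries are proved in Appendix D. The base algorithm in Corollary 2 may be arbitrarily unstable.

### 2.3 Extension to any number of discoveries

When there are few discoveries, the FDP does not concentrate, and we must control how a null feature affects the non-null scores.

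For the distilled test, let $D_j(z)$ be the dataset in which $e_j$ is replaced by $e_j+(z-Z_j)u_j$, with $X_{/j}$ and $y$ fixed. Feature $j$ has score $z$ in this dataset. Let $Z_k^j(z)$ be the score of feature $k$. We say that *path $j$ is $\delta$-affine* if every $k\ne j$ satisfies one of the following on $[-\tau,\tau]$:

- $|Z_k^j(z)|\ge\tau$ throughout, in which case we call $k$ *large*;
- $Z_k^j$ is uniformly within $\delta$ of an affine function whose slope is at most $|\rho_{jk}|$ in absolute value.

**Assumption 3.** The features are Gaussian, the p-values are given by (1), and $\max_k\sum_j\rho_{jk}^2\le\kappa$. For some $\delta\ge(\kappa/p)^{1/4}$, the expected number of nulls whose path is not $\delta$-affine is at most $\delta p$.

**Theorem 3.** *Under Assumption 3,*
$$\mathrm{Ex}:=\int_0^1\big(\mathrm{FDR}(\alpha)-\pi_0\alpha\big)_+\,d\alpha\le C\delta\log^2p .$$

Appendix E contains the proof. A bound $\mathrm{Ex}\le\varepsilon$ has two consequences.

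First, $\mathrm{FDR}(\alpha)\le\pi_0\alpha+\sqrt\varepsilon$ outside a set of levels of measure at most $\sqrt\varepsilon$.

Second, let $w=\sqrt{2\varepsilon}\le\alpha$, and run BH at an independent level drawn uniformly from $[\alpha-w,\alpha]$. The resulting FDR is at most $\alpha-w/2+\varepsilon/w=\alpha$. A vanishing perturbation of the level therefore gives control with no error term.

**Corollary 3 (Lasso with an arbitrary response).** *Let the design be $B$-regular with $p\ge n$. Use (2) with square loss, $\mu=0$ and $\lambda=\lambda_0\|y\|$, where $0<\lambda_0\le\sqrt n$. For every law of $y$ given $X$,*
$$\mathrm{Ex}\le C\log^2p\,\big[(\lambda_0^{-2}\log p)^{1/3}+p^{-1/4}\big].$$

The bound vanishes for $\lambda_0=\log^4p$, which exceeds the usual theoretical choice by a polylogarithmic factor. The next result allows dense fits.

**Corollary 4 (Elastic net in a linear model).** *Let the design be $B$-regular with $p\le Bn$. Let $y=X\beta^*+\xi$, with independent noise $\xi\sim N(0,\sigma^2I)$ and any $\|\beta^*\|\le B\sigma$. Use (2) with square loss, $\mu\ge1/B$ and any $\lambda\ge0$. Then $\mathrm{Ex}\le Cp^{-1/4}\log^2p$.*

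**Corollary 5 (Classifier trained on separate data).** *Let the design be $B$-regular with $n\ge\log p$, and let $y\in\{0,1\}^n$ be arbitrary. Fix a function $f:\mathbb R^p\to[1/B,1-1/B]$ that is $L_j$-Lipschitz in coordinate $j$, and put $\Lambda=\sum_jL_j^2$. Let $r_k$ be $y$ minus the predictions of $f$ with feature $k$ set to zero. Then*
$$\mathrm{Ex}\le C\log^2p\,\big[(\Lambda p^{-1}\log p)^{1/3}+p^{-1/4}\big].$$

For a network $f(x)=h(Wx)$ with $h$ 1-Lipschitz, $\Lambda\le\|W\|_F^2$. Appendix F proves these three corollaries.

## 3 Necessity of the restrictions

The construction of the CRT alone places no constraint on the dependence among its p-values.

**Proposition 1.** *Let $X$ have independent standard normal entries and be independent of $y$. Every law on $[0,1]^p$ with uniform marginals is the law of the CRT p-values for some statistics. In particular, $\mathrm{FDR}(\alpha)=\alpha\sum_{m\le p}1/m$ is attained whenever this number is at most one.*

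*Proof.* Let $U=\sum_j\Phi(X_{1j})\bmod1$, where $\Phi$ is the normal distribution function. Then $U$ is uniform given each $\mathcal F_j$. Choose a measurable map $g$ such that $g(U)$ has the desired law, and set $T_j=-g_j(U)$. This gives $P_j=g_j(U)$.

For the last claim we use the construction of Hommel (1983). With probability $\alpha/m$, for $m=1,\dots,p$, place $m$ randomly chosen p-values uniformly in $(\alpha(m-1)/p,\alpha m/p]$. In every case, place all remaining p-values uniformly in $(\alpha,1]$. The marginals are uniform, and $R=m$ with probability $\alpha/m$. ∎

About half of this FDR comes from outcomes with $R\ge\sqrt p$. Many discoveries are therefore not enough without stability.

The next result shows that our assumptions cannot give control at every level with no condition on $R$.

**Proposition 2.** *Fix $\alpha\le0.1$, $p\ge100$ and $\delta>0$. For large $n$, there is a distilled test with independent features such that $s=0$, every null path is $\delta$-affine, and $\mathrm{FDR}(\alpha)\ge1.3\alpha$.*

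*Proof.* Take $\Omega=I$ and $y=x_1$, and let $u_2,\dots,u_p$ be fixed. The null p-values are then independent. Since $u_1$ may depend on $(X_{/1},y)$, we can give $Z_1$ any value in $[0,\|x_1\|]$.

Let $\psi(c)=2\alpha/p$, and choose $\eta\in(0,\delta]$ with $\psi(c-\eta)\le3\alpha/p$. Set $Z_1=c-\eta$ if some null p-value is at most $\alpha/p$, and $Z_1=c$ otherwise. Truncate at $\|x_1\|$ if necessary. The probability of truncation vanishes as $n\to\infty$.

If $Z_1$ were always $c$, the FDR would be $\pi_0\alpha$. Our choice changes the outcome only when that version has $R=2$ and a null p-value at most $\alpha/p$. The FDP then rises from $1/2$ to $1$.

This happens whenever one null p-value is at most $\alpha/p$ and the order statistics of the other nulls satisfy $P_{(i)}>3\alpha i/(p-2)$ for all $i$. By Simes (1986), that event has probability $\pi_0\alpha(1-3\alpha)$. The limiting FDR is thus at least $\frac32\pi_0\alpha(1-\alpha)>1.3\alpha$. ∎

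## 4 Conclusion

BH can fail by the full harmonic factor on CRT p-values, but it controls false discoveries up to a vanishing error when the learner is stable. In most of our examples the response is arbitrary and the features are correlated. We have not optimized the constants or exponents. Theorem 1 allows any feature distribution, although we have verified its assumption only for Gaussian features, with penalties that are not chosen by cross validation. We do not know whether exceptional levels occur in the linear model of Corollary 4.

# Supplementary Material

## A Background on Gaussian variables and matrices

For $c\ge0$ we have $\psi(c)\le e^{-c^2/2}$, so $\psi(\tau)\le p^{-2}$. The normal hazard rate at $c\ge0$ is at most $c+1$. Since $\tau\ge2$,
$$\psi(c-h)\le e^{2\tau h}\psi(c)\qquad(0\le c\le\tau,\ h\ge0).\tag{3}$$

**Lemma 1** (Davidson and Szarek, 2001). *With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times m$ standard Gaussian matrix lie between $\sqrt n-\sqrt m-t$ and $\sqrt n+\sqrt m+t$.*

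We also use the elementary inequality
$$\big\|r/\|r\|-r'/\|r'\|\big\|\le2\|r-r'\|/\|r\|.\tag{4}$$
It remains true for $r'=0$ under the convention after (1).

## B Proof of Theorem 1

Let $\varepsilon=\theta\log p+d/(\alpha R_0)$. We may assume $\varepsilon\le1$ and $R_0\le p$. Then $t_*=\alpha R_0/p$ lies in $[1/p,1]$.

For a null $j$, the datasets $D$ and $D^j$ are independent and identically distributed given $\mathcal F_j$. Since $P_j$ is uniform given $\mathcal F_j$, it is independent of $D^j$. Hence, for nulls $j$ and $k$, possibly equal,
$$\mathbb P(P_j\le t,\ P_k\le t)\le e^\theta t^2+\mathbb P\big(P_k\le t,\ P_k(D^j)>e^\theta t\big).$$
Let $V(t)$ count the nulls with $P_j\le t$. Its mean is $\pi_0pt$. Summing over $j$ and $k$ and using Assumption 1 gives
$$\operatorname{Var}\frac{V(t)}{pt}\le2\theta+\frac d{pt}\qquad(1/p\le t\le1).$$

Put $\gamma=\varepsilon^{1/3}$, and consider the points $t_i=(1+\gamma)^{-i}$ in $[t_*,1]$. There are at most $3\gamma^{-1}\log p$ of them, and $\sum_i1/t_i\le2/(\gamma t_*)$. Therefore
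$$W=\max_i\Big(\frac{V(t_i)}{pt_i}-\pi_0\Big)_+\quad\text{satisfies}\quad\mathbb EW^2\le6\varepsilon/\gamma .$$

On $\{R\ge R_0\}$, the threshold $t=\alpha R/p$ satisfies $t\le t_i\le(1+\gamma)t$ for some $i$. Thus
$$\mathrm{FDP}=\alpha\frac{V(t)}{pt}\le\alpha(1+\gamma)(\pi_0+W)\le\pi_0\alpha+\gamma+2W.$$
Taking expectations completes the proof. ∎

## C Proof of Theorem 2

Fix a null $k$ and $t\in[1/p,1]$, and let $c\in[0,\tau]$ satisfy $\psi(c)=t$. Put $h=\theta/(6\tau)$ and $\eta=h/(2\tau)$. By (3), $\psi(c-3h)\le e^\theta t$.

At most $\kappa/\eta^2$ indices $j$ have $|\rho_{jk}|>\eta$, and $j=k$ is one of them. Each contributes at most one to the sum in Assumption 1.

Fix any other null $j$, and use primes for quantities computed on $D^j$. The vector $u_{jk}$ is the same in both datasets. Define
$$G=e_k^\top u_{jk},\qquad G'=e_k'^\top u_{jk},\qquad \mathcal B_j=\{\|u_k-u_{jk}\|>\eta\}\in\mathcal F_k .$$
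Given $\mathcal F_k$, the difference $Z_k-G$ is $N(0,\|u_k-u_{jk}\|^2)$. The same statement holds in $D^j$, which has the law of $D$. Given $\mathcal F_j$,
$$G'-G=\rho_{jk}(e_j'-e_j)^\top u_{jk}\sim N(0,2\rho_{jk}^2).$$
Hence each of the events
$$\{|Z_k-G|>h\}\setminus\mathcal B_j,\qquad\{|Z_k'-G'|>h\}\setminus\mathcal B_j',\qquad\{|G'-G|>h\}$$
has probability at most $p^{-2}$.

Suppose that none of them occurs, that $P_k\le t$, and that $P_k'>e^\theta t$. Then $|Z_k|\ge c$ and $|Z_k'|<c-3h$. It follows that one of the events
$$\mathcal B_j\cap\{|Z_k|\ge c\},\qquad\mathcal B_j'\cap\{|G'|\ge c-2h\}$$
occurs. Both $Z_k$ and $G$ are standard normal and independent of $\mathcal F_k$, and $(\mathcal B_j',G')$ has the law of $(\mathcal B_j,G)$. Therefore
$$\mathbb P(P_k\le t,\ P_k'>e^\theta t)\le(1+e)\,t\,\mathbb P(\mathcal B_j)+3p^{-2}.$$

Markov's inequality gives $\sum_j\mathbb P(\mathcal B_j)\le s/\eta^2$. Assumption 1 thus holds with $d=(\kappa+4s)/\eta^2+3$. This has the stated order, since $\kappa\ge1$ and $\eta=\theta/(48\log p)$.

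For the final bound, let $\varepsilon=(s+\kappa)\log^4p/(\alpha R_0)$. The claim is trivial if $\varepsilon>1$. Otherwise apply Theorem 1 with $\theta=\varepsilon^{1/3}/\log p$. ∎

## D Proofs of Corollaries 1 and 2

**Lemma 2.** *Fix a matrix $A$. For an offset $o$ and a tilt $\zeta$, let $\beta$ minimize*
$$\sum_i\ell\big(y_i,(A\beta+o)_i\big)+\lambda\|\beta\|_1+\frac{\mu n}2\|\beta\|^2-\zeta^\top\beta,$$
*and let $r=-\dot\ell(y,A\beta+o)$. The differences between two such problems satisfy*
$$\|\Delta r\|^2+\mu n\|\Delta\beta\|^2\le-\Delta o^\top\Delta r+\Delta\zeta^\top\Delta\beta .$$
*In particular, $\|\Delta r\|\le\|\Delta o\|$ when $\Delta\zeta=0$.*

*Proof.* Since $\dot\ell$ is nondecreasing and 1-Lipschitz, $\|\Delta r\|^2\le-\Delta r^\top(A\Delta\beta+\Delta o)$. Since $A^\top r+\zeta$ is a subgradient of the penalty, $\mu n\|\Delta\beta\|^2\le(A^\top\Delta r+\Delta\zeta)^\top\Delta\beta$. Add the two inequalities. ∎

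**Proof of Corollary 1.** Let $r_{jk}$ be the residual of the fit on $X_{/jk}$, and let $u_{jk}$ be its normalization. The coordinates of $\hat\beta^k$ other than $j$ solve that problem with offset $\hat\beta_j^kx_j$. Lemma 2 and (4) give
$$\|u_k-u_{jk}\|\le2|\hat\beta^k_j|\,\|x_j\|/\|r_k\| .$$
If $r_k=0$, then $r_{jk}=0$ as well and there is nothing to prove.

(a) The optimality conditions give $\mu n\|\hat\beta^k\|\le\|X\|\,\|r_k\|$. Hence $\sum_j\|u_k-u_{jk}\|^2\le4\|X\|^4/(\mu n)^2$. The expectation is bounded by Lemma 1.

(b) The optimality conditions give $\lambda\|\hat\beta^k\|_1=r_k^\top(y-r_k)\le\|r_k\|\,\|y\|$. Hence
$$\sum_j\|u_k-u_{jk}\|^2\le2\sum_j\|u_k-u_{jk}\|\le4\max_j\|x_j\|/\lambda_0 .$$
Finally, $\mathbb E\max_j\|x_j\|\lesssim\sqrt{n+\log p}$. ∎

**Proof of Corollary 2.** This is the stability of bagging (Soloff et al., 2024), applied to features. Let $r_{jk}=\mathbb E_S[r_S\mid j,k\notin S]$. The variables $\chi_j=(\mathbf 1\{j\in S\}-q)/\sqrt{q(1-q)}$, for $j\ne k$, are orthonormal, and
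$$r_{jk}-r_k=-\sqrt{q/(1-q)}\ \mathbb E_S[r_S\chi_j\mid k\notin S].$$
Bessel's inequality gives $\sum_j\|r_{jk}-r_k\|^2\le nq/(1-q)$. The averaged probabilities still lie in $[1/B,1-1/B]$, so $\|r_k\|^2\ge n/B^2$. Now apply (4). ∎

## E Proof of Theorem 3

Put $\theta=12\tau^2\delta$. We may assume $\theta\le1$, since otherwise the bound is trivial.

**Step 1: the contribution of one null.** Fix a null $j$. Its path is determined by $\mathcal F_j$ and $e_j-Z_ju_j$, so it is independent of $Z_j$. Define
$$N_z(t)=1+\#\{k\ne j:\psi(|Z^j_k(z)|)\le t\},\qquad R_z(\alpha)=\max\{m:N_z(\alpha m/p)\ge m\}.$$
Thus $R_z(\alpha)$ is the BH count on $D_j(z)$ after $P_j$ is set to zero. Feature $j$ is selected exactly when $P_j\le\alpha R_{Z_j}(\alpha)/p$, and then $R=R_{Z_j}(\alpha)$.

Fix a sign. For $v\in(0,1)$, write $z(v)=\pm\psi^{-1}(v)$ and $t_v(\alpha)=\alpha R_{z(v)}(\alpha)/p$, which lies in $[\alpha/p,\alpha]$. The contribution of $j$ to the FDR is the expectation, averaged over the two signs, of
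$$F_j(\alpha)=\frac\alpha p\int_0^1\frac{\mathbf 1\{v\le t_v(\alpha)\}}{t_v(\alpha)}\,dv .$$
The integrand vanishes for $v>\alpha$ and is at most $1/\max(v,\alpha/p)$. Hence we always have
$$F_j(\alpha)\le\frac\alpha p(1+\log p).\tag{5}$$

**Step 2: most nulls are good.** Let $K_j=\{k\ne j:|\rho_{jk}|>\delta/\tau\}$. Then
$$|K_j|\le\kappa\tau^2/\delta^2\le\tau^2\delta^2p.$$
Rank the features by decreasing $|Z_k|$, and put $\gamma_j=\sum_{k\in K_j}1/\operatorname{rank}(k)$. The relation $k\in K_j$ is symmetric, so
$$\sum_j\gamma_j\le\tau^2\delta^2p\,(1+\log p)\le\tau^4\delta^2p.$$

Call a null $j$ *good* if its path is $\delta$-affine, $P_j\ge\delta$, and $\gamma_j\le\tau^2\delta$. The expected number of other nulls is at most $(2+\tau^2)\delta p$.

**Step 3: approximate monotonicity.** Let $j$ be good and $\alpha'=e^{-\theta}\alpha$. We claim that
$$p^{-2}\le v'\le v\le t_v(\alpha')\quad\Longrightarrow\quad t_{v'}(\alpha)\ge t_v(\alpha').\tag{6}$$

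Write $z=z(v)$, $z'=z(v')$, $t=t_v(\alpha')=\psi(c)$ and $t^+=\psi(c-6\delta)$. The numbers $|z|$, $|z'|$, $|Z_j|$ and $c$ are at most $\tau$. By (3), $t\le t^+\le e^{\theta/2}t$. By the definition of $t$, we also have $N_z(t)\ge pt/\alpha'$.

Call $k$ *lost* if it is counted in $N_z(t)$ but not in $N_{z'}(t^+)$. A large $k$ is never lost. Any other $k\notin K_j\cup\{j\}$ has a score that varies by at most $4\delta$ on $[-\tau,\tau]$. Hence every lost index lies in $K_j$. We now show that
$$N_{z'}(t^+)\ge(1-\tau^2\delta)N_z(t).\tag{7}$$

If $v\ge\delta$, then $N_z(t)\ge p\delta$, and (7) follows from the bound on $|K_j|$.

If $v<\delta$, then $|Z_j|\le|z|\le|z'|$. Since $z$ and $z'$ have the same sign, $z$ lies between $Z_j$ and $z'$. The absolute value of an affine function is convex, so every $k\ne j$ that is not large satisfies
$$|Z_k^j(z)|\le\max\big(|Z_k|,|Z^j_k(z')|\big)+2\delta .$$
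Thus every lost index lies in $K_j\cap T$, where $T=\{k:|Z_k|\ge c-2\delta\}$. The members of $T$ have rank at most $|T|$, so $|K_j\cap T|\le\gamma_j|T|$.

On the other hand, every member of $T\setminus K_j$ is counted in $N_{z'}(t^+)$. The number of lost indices is therefore at most $\frac{\gamma_j}{1-\gamma_j}N_{z'}(t^+)$, which gives (7).

Since $1-\tau^2\delta\ge e^{-\theta/2}$, the integer $m=N_{z'}(t^+)$ satisfies $\alpha m/p\ge e^{\theta/2}t\ge t^+$. Hence $N_{z'}(\alpha m/p)\ge m$, so $t_{v'}(\alpha)\ge\alpha m/p\ge t$. This proves (6).

**Step 4: integration over the level.** Let
$$v^*(\alpha)=\sup\{v:v\le t_v(\alpha)\}.$$
This function is nondecreasing and lies in $[\alpha/p,\alpha]$. For a good $j$, the integrand in $F_j(\alpha)$ is bounded as follows:

- it is at most $p/\alpha$ on $(0,p^{-2})$;
- it is at most $1/v^*(\alpha')$ on $[p^{-2},v^*(\alpha'))$, by (6);
- it is at most $1/v$ everywhere, and it vanishes above $v^*(\alpha)$.

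Therefore
$$F_j(\alpha)\le\frac\alpha p+\frac1{p^2}+\frac\alpha p\log\frac{v^*(\alpha)}{v^*(e^{-\theta}\alpha)} .$$
On $[1/p,1]$, the function $\log v^*$ takes values in $[-2\log p,0]$. Its increments telescope in the variable $\log\alpha$, so
$$\int_{e/p}^1\log\frac{v^*(\alpha)}{v^*(e^{-\theta}\alpha)}\,\frac{d\alpha}\alpha\le2\theta\log p .$$

Use this bound for the good nulls and (5) for the others. Levels below $e/p$ contribute at most $e/p$. We obtain
$$\mathrm{Ex}\le\frac{e+1}p+2\theta\log p+(2+\tau^2)\delta\log p\le C\delta\log^2p .\qquad∎$$

## F Proofs of Corollaries 3, 4 and 5

In each case we verify Assumption 3. We may take $p$ larger than a constant depending on $B$. We may also discard events of probability $O(1/p)$ and nulls with $|Z_j|>\tau$, because they add only $O(1)$ to the expected count in that assumption.

Fix $k\ne j$, with $|Z_j|\le\tau$ and $|z|\le\tau$. In $D_j(z)$, column $j$ has moved by $w=\sigma_j(z-Z_j)u_j$, and $\|w\|\le2\tau\sqrt B$. Primes denote the leave-$k$-out fit on $D_j(z)$. We have
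$$Z^j_k(z)=\underbrace{Z_k+\rho_{jk}(z-Z_j)u_j^\top u_k}_{\text{affine in }z}+\big(e_k+\rho_{jk}(z-Z_j)u_j\big)^\top(u'-u_k).\tag{8}$$
The slope of the affine part is at most $|\rho_{jk}|$ in absolute value.

### F.1 Proof of Corollary 5

Here $\|r'-r_k\|\le L_j\|w\|$ and $\|r_k\|\ge\sqrt n/B$. With probability $1-O(1/p)$, we have $\max_k\|e_k\|\lesssim\sqrt n$. By (4) and (8), path $j$ is $C\tau L_j$-affine. At most $C^2\tau^2\Lambda/\delta^2$ indices have $C\tau L_j>\delta$. Assumption 3 therefore holds with $\delta\asymp(\tau^2\Lambda/p)^{1/3}+p^{-1/4}$. ∎

### F.2 A deterministic bound for the square loss

Suppose that $y\ne0$, that $\tau/\sqrt n$ is sufficiently small, and that $\|x_k\|,\|e_k\|\lesssim\sqrt n$ for all $k$. Suppose also that either $\mu\ge1/B$, or $\mu=0$ and the following holds for some $m$.

**(S)** Let $A$ be obtained from $X$ by deleting at most one column and moving at most one column by a distance of at most $2\tau\sqrt B$. Then every Lasso solution for $(A,y)$ has at most $m$ nonzero entries, and $n\|v\|^2\lesssim\|Av\|^2$ for all $2m$-sparse $v$.

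Define
$$b_j=\max_{k\ne j}\frac{\sqrt n\,|\hat\beta^k_j|}{\|r_k\|},\qquad M_j=\max_{k\ne j:\ |Z_k|\le C_1\tau}\ \sup_{|z|\le\tau}\frac{|e_k^\top(r'-r_k)|}{\|r_k\|},$$
where $C_1$ is a sufficiently large constant.

**Lemma 3.** *Under these conditions, $\sum_jb_j^2\lesssim\|y\|^2/\min_k\|r_k\|^2$. If $|Z_j|\le\tau$ and $b_j\le1$, then path $j$ is $C(\tau^2/\sqrt n+M_j)$-affine, and*
$$\|\beta'-\hat\beta^k\|\lesssim\frac{\tau\|r_k\|}n,\qquad\frac{\|e_k\|\,|\beta_j'|\,\|w\|}{\|r_k\|}\lesssim\tau b_j+\frac{\tau^2}{\sqrt n}.\tag{9}$$

*Proof.* Let $\hat\beta$ be the fit on all columns. Comparing its objective value with that of zero, and using $\mu\ge1/B$ or (S), gives $n\|\hat\beta\|^2\lesssim\|y\|^2$.

The coordinates of $\hat\beta$ other than $k$ solve (2) with offset $\hat\beta_kx_k$. Lemma 2, again with $\mu\ge1/B$ or (S), gives $\|\hat\beta^k-\hat\beta\|\lesssim|\hat\beta_k|$, where $\hat\beta^k_k=0$. Hence
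$$\sum_j\max_k(\hat\beta_j^k)^2\le2\|\hat\beta\|^2+2\sum_k\|\hat\beta^k-\hat\beta\|^2\lesssim\|y\|^2/n .$$
This proves the first claim.

The optimality conditions for $\beta'$ are those of the problem in Lemma 2 with
$$A=X_{/k},\qquad o=\beta_j'w,\qquad\zeta=(w^\top r')\mathbf 1_j,\tag{10}$$
where $\mathbf 1_j$ is the $j$th coordinate vector. Write $\Delta\beta=\beta'-\hat\beta^k$ and $\Delta r=r'-r_k$. The lemma yields
$$\|\Delta r\|^2+\mu n\|\Delta\beta\|^2\le-\beta_j'w^\top\Delta r+\Delta\beta_j\,w^\top r'=-\hat\beta^k_j\,w^\top\Delta r+\Delta\beta_j\,w^\top r_k .$$
The moved design maps $\Delta\beta$ to $-\Delta r-\hat\beta^k_jw$. Under (S), this gives $n\|\Delta\beta\|^2\lesssim\|\Delta r\|^2+(\hat\beta^k_j)^2\|w\|^2$. In both cases we conclude that
$$\|\Delta r\|+\sqrt n\|\Delta\beta\|\lesssim\|w\|\big(|\hat\beta^k_j|+\|r_k\|/\sqrt n\big)\lesssim\tau\|r_k\|/\sqrt n .$$
This proves (9). It also gives $\|r'\|\ge\|r_k\|/2$ and $\|u'-u_k\|\lesssim\tau/\sqrt n$.

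By (8), $|Z_k^j(z)-Z_k|\lesssim\tau$. Hence $k$ is large if $|Z_k|>C_1\tau$. For the remaining $k$,
$$|e_k^\top(u'-u_k)|=\Big|\frac{e_k^\top\Delta r}{\|r'\|}+Z_k\Big(\frac{\|r_k\|}{\|r'\|}-1\Big)\Big|\lesssim M_j+\frac{\tau^2}{\sqrt n}.$$
The other error term in (8) is $O(\tau^2/\sqrt n)$. ∎

### F.3 Proof of Corollary 3

We may assume $\lambda_0\ge\log^3p$, since otherwise the bound is trivial. Then $n\ge\log^6p$. If $y=0$, every path is exactly affine, so assume $y\ne0$.

Let $m=\lceil C_0n/\lambda_0^2\rceil$ for a large constant $C_0$. Then $m\log p=o(n)$. By Lemma 1 and a union bound, with probability $1-O(1/p)$ every submatrix of $X$ with at most $2m$ columns has all its singular values of order $\sqrt n$. The constants do not depend on $C_0$, and they survive moving one column by $O(\tau)$.

Suppose that a Lasso solution for a matrix $A$ in (S) had a set $S$ of $m$ active coordinates. Its residual $r$ has $\|r\|\le\|y\|$, so
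$$m\lambda^2=\|A_S^\top r\|^2\lesssim n\|y\|^2 .$$
This is impossible for large $C_0$. Thus (S) holds.

Each $e_k$ is independent of $X_{/k}$, whether or not $k$ is null. Hence $\max_k\|X_{/k}^\top e_k\|_\infty\lesssim\tau\sqrt n$ with probability $1-O(1/p)$. We also have
$$\Delta r=-X_{/k}\Delta\beta-\beta_j'w,\qquad\|\Delta\beta\|_1\le\sqrt{2m}\,\|\Delta\beta\|.$$
When $b_j\le1$, (9) therefore gives $M_j\lesssim\tau^2/\lambda_0+\tau b_j$.

Either $r_k=y$, or $|x_l^\top r_k|=\lambda$ for some $l$. In both cases $\lambda_0\|y\|/\sqrt n\lesssim\|r_k\|$. Lemma 3 gives $\sum_jb_j^2\lesssim n/\lambda_0^2\le p/\lambda_0^2$.

Put $\delta_0=(\tau/\lambda_0)^{2/3}$. Only $O(\delta_0p)$ indices have $b_j>\delta_0/\tau$. Also $\tau^2/\sqrt n\le\tau^2/\lambda_0\lesssim\delta_0$. Assumption 3 thus holds with $\delta\asymp\delta_0+p^{-1/4}$. ∎

### F.4 Proof of Corollary 4

By rescaling $y$ and $\lambda$, take $\sigma=1$. With probability $1-O(1/p)$, we have $\|X\|\lesssim\sqrt n$, and the norms of $y$, $\xi$ and every $e_k$ are of order $\sqrt n$. The optimality conditions give
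$$\|r_k\|\le\|y\|\le\big(1+\|X\|^2/(\mu n)\big)\|r_k\|.$$
Hence $\|r_k\|\asymp\sqrt n$, and Lemma 3 gives $\sum_jb_j^2\lesssim1$.

*Features with moderate scores have small effects.* Put $a_k=\sigma_k\beta_k^*$. Let $r_k^0$ be the leave-$k$-out residual for the response $y-a_ke_k$. It is independent of $e_k$ and has norm $O(\sqrt n)$. Hence $\max_k|e_k^\top r_k^0|\lesssim\tau\sqrt n$ with probability $1-O(1/p)$.

The two fits differ by an offset, and their differences satisfy $a_ke_k=\Delta r+X_{/k}\Delta\beta$. By Lemma 2,
$$a_k^2\|e_k\|^2\lesssim\|\Delta r\|^2+\mu n\|\Delta\beta\|^2\le a_ke_k^\top(r_k-r_k^0).$$
Thus $|Z_k|\le C_1\tau$ implies $|a_k|\lesssim\tau/\sqrt n$.

Gaussian conditioning gives
$$e_k=\frac{a_k}{1+a_k^2}(a_ke_k+\xi)+\tilde e_k,\tag{11}$$
where $\tilde e_k\sim N(0,I/(1+a_k^2))$ is independent of $\mathcal F_k$. For every $k$ appearing in $M_j$, the first term has norm $O(\tau)$.

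*Bounding $M_j$.* Let $r^h$ be the residual in Lemma 2 with $A=X_{/k}$, no offset, and tilt $h\mathbf 1_j$. For each fixed $h$, it is $\mathcal F_k$-measurable. Lemma 2 gives
$$\|r^h-r^{\bar h}\|\lesssim|h-\bar h|/\sqrt n .$$
By (10) and Lemma 2, $\|r'-r^h\|\le|\beta_j'|\,\|w\|$ for $h=w^\top r'$. This value satisfies $|h|\le C\tau\sqrt n$.

Take $p$ equally spaced values of $h$ in $[-C\tau\sqrt n,C\tau\sqrt n]$. A union bound over the at most $p^3$ triples $(j,k,h)$ shows that, with probability $1-O(1/p)$,
$$|\tilde e_k^\top(r^h-r_k)|\le2\tau\|r^h-r_k\|\lesssim\tau^2$$
for all of them. The first term of (11) also contributes $O(\tau^2)$. Rounding $h$ to the grid changes $e_k^\top r^h$ by $O(\tau\sqrt n/p)$. Combining these bounds with (9), we obtain for $b_j\le1$
$$M_j\lesssim\tau b_j+\tau^2/\sqrt p .$$

Only $O(p^{2/3})$ indices have $b_j>p^{-1/3}$. By Lemma 3, Assumption 3 holds with $\delta\asymp p^{-1/4}$. ∎
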